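# Curvature at Termination in Adaptive Regularization with Random Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonniot de Ruisselet and Orban test their adaptive regularization method by adding to each gradient a random error proportional to its norm. We show that this error can turn the first-order stopping test into a second-order guarantee. The objective is bounded below with Lipschitz gradient and Hessian, the dimension is fixed, and the initial gradient is bounded away from zero. If the error tolerance is also random and the acceptance threshold is at most $1/2$, then for some $\alpha>0$ the returned $\epsilon$-critical point has no Hessian eigenvalue below $-\epsilon^\alpha$, with probability tending to one as $\epsilon\to0$. If the regularization parameter is a sufficiently large constant and the dimension is at least two, we find the critical exponent: the guarantee holds uniformly over the function class for every $\alpha<2/11$, and fails for every $\alpha>2/11$.

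## 1 Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x), \tag{1}$$

in which $f$ is smooth and may be nonconvex.

Bonniot de Ruisselet and Orban (2019) solve (1) by adaptive regularization, using approximations that satisfy $\|g_k-\nabla f(x_k)\|\le\omega_k\|g_k\|$. For their experiments, they manufacture such approximations from random unit vectors $u_k$:

$$g_k=\nabla f(x_k)+\theta_k\|\nabla f(x_k)\|\,u_k,\qquad \theta_k=\frac{\omega_k}{1+\omega_k}. \tag{2}$$

Their analysis shows that the error does no harm. We ask whether it does some good. The method returns the first iterate $x_\epsilon$ that passes a first-order test, and with exact gradients that point can be a strict saddle. Under (2), how large can

$$\nu(x_\epsilon)=-\lambda_{\min}(\nabla^2 f(x_\epsilon))$$

be? We take the $u_k$ independent and uniform on the sphere, impose Assumptions 1–3 below, and keep the initial gradient away from zero. Our answers are as follows.

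- If $\omega_k$ is also random and the acceptance threshold is at most $1/2$, then $\nu(x_\epsilon)<\epsilon^\alpha$ with probability $1-O(\epsilon^\alpha)$, for some $\alpha>0$. This holds for every admissible update of the regularization parameter, and the method needs no problem constants (Theorem 1).
- If $n\ge2$ and the regularization parameter is a large enough constant, then $\nu(x_\epsilon)\ge\gamma$ has probability $O(\epsilon\gamma^{-11/2}\log^6(1/\epsilon))$, whether or not $\omega_k$ is random (Theorem 2). The resulting exponent $2/11$ cannot be improved (Theorem 3).
- If $\omega_k$ is not random and the regularization parameter is unrestricted, the method can return a strict saddle with probability one (Example 1).

The power $11/2$ has two sources. A slow approach to a saddle of curvature $-\gamma$ ends in termination with probability about $\epsilon\gamma^{-5/2}$. Passing that saddle lowers $f$ by about $\gamma^3$, so a run can meet about $\gamma^{-3}$ of them.

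Our constants depend on $n$, and we do not determine the best exponent in Theorem 1.

We write $\|\cdot\|$ for the Euclidean norm and $G_k=\|\nabla f(x_k)\|$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote probability and expectation given the history up to the arrival at $x_k$. The positive constants $c$ and $C$ may change from line to line. In Sections 3 and 4 they depend only on $n$, $L$, $M$ and the algorithmic constants other than $\epsilon$.

## 2 Background and Assumptions

### 2.1 Assumptions

**Assumption 1.** *There is $\Delta>0$ such that $f(x)\ge f(x_0)-\Delta$ for all $x$.*

**Assumption 2.** *The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)\|\le L$ for all $x$.*

**Assumption 3.** *There is $M>0$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.*

These are in force throughout. They imply that $\nu$ is $M$-Lipschitz and at most $L$.

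### 2.2 Background on saddle avoidance

Pemantle (1990) for stochastic approximation, and Lee, Simchowitz, Jordan, and Recht (2016) for randomly started gradient descent, give conditions under which a strict saddle is almost never the limit. Such results do not control a run stopped at accuracy $\epsilon$. Indeed, Du et al. (2017) show that gradient descent can spend exponential time near a chain of saddles.

Quantitative results use an additive perturbation tuned to $\epsilon$ and to the problem constants (Ge, Huang, Jin, and Yuan, 2015; Jin et al., 2017; Zhang and Li, 2021), or noise whose variance along negative curvature is bounded below (Daneshmand, Kohler, Lucchi, and Hofmann, 2018). Davis, Díaz, and Drusvyatskiy (2022) allow relative gradient errors, but escape by means of a separate perturbation.

The best of these methods reach $\nu=O(\sqrt\epsilon)$ with polylogarithmic dependence on $n$, which is a stronger curvature bound than ours. They do so by continuing to work after the gradient has become small. We know of no earlier bound, uniform over Assumptions 1–3, for the *first* point that passes a first-order test. Example 2 shows that small additive errors do not provide a polynomial one.

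## 3 Complete Algorithm

Algorithm 3.1 is the method of Bonniot de Ruisselet and Orban (2019) combined with (2). They allow any $\omega_k\in(0,1/\sigma_k]$, and we consider two such choices:

- the *fixed tolerance* $\omega_k=1/\sigma_k$;
- the *random tolerance*, for which $\sigma_k\omega_k$ is drawn uniformly from $[\frac12,1]$.

Each draw is independent of all earlier ones.

**Algorithm 3.1** Adaptive regularization with random gradient errors

**Require:** $x_0\in\mathbb R^n$

1. Choose $\epsilon>0$, $0<\sigma_{\min}\le\sigma_0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1<1<\gamma_2<\gamma_3$. Set $k=0$.
2. Obtain $\omega_k$, draw $u_k$ uniformly from the unit sphere, and form $g_k$ by (2). If $(1+\omega_k)\|g_k\|\le\epsilon$, return $x_\epsilon=x_k$.
3. Set $s_k=-g_k/\sigma_k$ and $\rho_k=(f(x_k)-f(x_k+s_k))/(\sigma_k\|s_k\|^2)$.
4. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.
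5. By any rule depending on the history, select
$$\sigma_{k+1}\in\begin{cases}[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\ge\eta_2,\\ [\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$
Increase $k$ by one and return to Step 2.

Lemma 1 of their paper and its proof, adapted from Birgin et al. (2017), give

$$|\rho_k-1|\le\frac{L/2+1}{\sigma_k},\qquad \sigma_k\le\sigma_{\max}=\max\Big[\sigma_0,\frac{\gamma_3(L/2+1)}{1-\eta_2}\Big]. \tag{3}$$

Hence at most $C$ consecutive steps are rejected, and $c\le\theta_k\le1-c$. It follows that

$$cG_k\le\|s_k\|\le CG_k,\qquad -\nabla f(x_k)^Ts_k\ge cG_k\|s_k\|,\qquad \sum_{k:\ \rho_k\ge\eta_1}G_k^2\le C\Delta. \tag{4}$$

By (2), we also have

$$G_k\le(1+\omega_k)\|g_k\|\le(1+2\omega_k)G_k. \tag{5}$$

Thus $G_k\le\epsilon$ at termination, $G_k\ge c\epsilon$ beforehand, and every run stops within $C(1+\Delta/\epsilon^2)$ iterations.

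In the analysis we let the iteration continue past termination, holding it constant if it reaches an exact critical point. The index of the returned point is $K$.

## 4 Analysis of the Returned Point

### 4.1 Arbitrary updates of the regularization parameter

Near a saddle, the error makes the unstable coordinate diffuse, at a rate that depends on the past through $\sigma_k$ and $G_k$. Our first lemma shows that such a process is unlikely to be near zero when its budget of variance runs out. Estimates of this type for controlled martingales are due to Gurel-Gurevich, Peres, and Zeitouni (2014) and Armstrong and Zeitouni (2016). We need a version in which one step may use most of the budget.

**Lemma 1.** *Let $Y_k\ge0$, $D_k$ and $\Gamma_k$ be adapted processes with deterministic initial values, and let $\tau$ be a stopping time. Suppose that $\Gamma_0>0$ and that, for $k<\tau$, $\Gamma_k>0$ and*

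1. *$c_0\Gamma_k^2\le D_k-D_{k+1}\le C_0\Gamma_k^2$;*
2. *$|\sqrt{Y_{k+1}}-\sqrt{Y_k}|\le C_0\Gamma_k$ and $\mathbb E_kY_{k+1}\ge Y_k+c_0\Gamma_k^2$;*
3. *$\mathbb P_k(Y_{k+1}\le t^2\Gamma_k^2)\le C_0t$ for all $t>0$.*

*There are $a\in(0,\frac18]$ and $C$, depending only on $c_0,C_0>0$, such that for all $\zeta>0$,*

$$\mathbb P\big(Y_k\le\zeta\text{ and }|D_k|\le\zeta\text{ for some }1\le k\le\tau\big)\le C(\zeta/\Gamma_0^2)^a .$$

*Proof.* Add $2\zeta$ to every $D_k$, so that the event becomes $Y_k\le\zeta\le D_k\le3\zeta$. It is empty unless $D_0>c_0\Gamma_0^2$, which we assume. For a large constant $B\ge2$, let

$$U=\frac{D}{Y+BD},\qquad W=D^{-a}U\qquad\text{if }D>0,$$

and let $U=W=0$ otherwise. We show that $W_{\min(k,\tau)}$ is a supermartingale.

Consider a step with $D_k>0$, and put $r=\Gamma_k^2/D_k$, $y=Y_k/D_k$, $y'=Y_{k+1}/D_k$ and $\lambda=D_{k+1}/D_k$. If $c_0r\ge1$, then $W_{k+1}=0$. Otherwise, $\lambda\le1/(1+c_0r)$ gives

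$$U_{k+1}\le\frac1{Z(1+t)},\qquad Z=B+(1+c_0r)y,\qquad t=\frac{(1+c_0r)(y'-y)}Z.$$

By hypothesis 2, $\mathbb E_kt\ge c_0r/Z$ and $t^2\le C_1r(1+y)/Z^2$, with $C_1$ independent of $B$. Take $B\ge4C_1/c_0$. Then $|t|\le\frac12$, so $1/(1+t)\le1-t+2t^2$. Since $B\le Z\le B(1+y)$,

$$\mathbb E_k\frac{U_{k+1}}{U_k}\le\Big(1-\frac{c_0ry}Z\Big)\Big(1-\frac{c_0r}Z+\frac{2C_1r(1+y)}{Z^2}\Big)\le\exp\Big(-\frac{c_0r}{2B}\Big). \tag{6}$$

We also claim that

$$\mathbb E_k\big[\lambda^{-1/8}U_{k+1}/U_k\big]\le\exp(Cr), \tag{7}$$

where the integrand is zero if $\lambda\le0$. When $C_0r\le\frac12$, this follows from (6) and $\lambda\ge1-C_0r$. Otherwise $r$ lies between two positive constants. In that case $1/U_k\le C(1+y')$ and

$$\lambda^{-1/8}U_{k+1}=\frac{\lambda^{7/8}}{y'+B\lambda}\le\min\big(1/y',\,(y')^{-1/8}\big).$$

The integrand is therefore at most $C(1+(y')^{-1/8})$, whose mean is bounded by hypothesis 3. This proves (7).

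Hölder's inequality, with weights $1-8a$ on (6) and $8a$ on (7), yields $\mathbb E_kW_{k+1}\le W_k$ for small $a$. Finally, $W_0\le(c_0\Gamma_0^2)^{-a}$, while $W_k\ge(3\zeta)^{-a}/(B+1)$ on the event. The maximal inequality for nonnegative supermartingales completes the proof. □

For the rest of this subsection, the tolerance is random and $\eta_1\le\frac12$. We renumber so that $x_0,x_1,\dots$ are the successive *accepted* points. Given the past, each trial step from $x_k$ has a density bounded by $CG_k^{-n}$. There are at most $C$ trials, so

$$x_{k+1}-x_k\ \text{ has a density at most }CG_k^{-n}\text{ under }\mathbb P_k. \tag{8}$$

The ratio test selects among the errors, so accepted errors need not have mean zero. The key point of the next proof is that, for $\eta_1\le\frac12$, the selection favors motion away from the saddle.

**Lemma 2.** *There are $a\in(0,\frac18]$ and $c_1>0$ such that the following holds for all small $\gamma>0$ and all $\epsilon'>0$. If $\nu(x_j)\ge\gamma/2$ and $G_j>0$, then the $\mathbb P_j$-probability that some $k>j$ satisfies*

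$$\max_{j\le i<k}\max(\|x_i-x_j\|,G_i)\le\gamma^2\quad\text{and}\quad G_k\le\epsilon'\exp(c_1\gamma(k-j))$$

*is at most $C(\epsilon'/(\gamma G_j))^{2a}$.*

*Proof.* Take $j=0$. Let $H=\nabla^2f(x_0)$, $\nu=\nu(x_0)$, and let $v$ be a unit vector with $Hv=-\nu v$. Let $\tau$ be the first $i$ with $\|x_i-x_0\|>\gamma^2$ or $G_i\notin(0,\gamma^2]$. Before $\tau$, all trial points lie in a ball on which $\|\nabla^2f-H\|\le\delta:=C\gamma^2$. We study one step from $x=x_k$ with $k<\tau$, omitting the index and using primes for the next accepted point.

*The unstable coordinate.* Let $q=v^T\nabla f(x)/\nu$. As a function of $x$, its derivative along $v$ is at most $-\frac12$ on the ball. By (4) and (8),

$$\mathbb P_k(|q'-b|\le tG)\le Ct\qquad\text{for all }b\in\mathbb R,\ t>0. \tag{9}$$

In particular, $\mathbb E_k(q'-q)^2\ge cG^2$. For the accepted step $s$, with $w=\theta G\,v^Tu$,

$$q'-q=-v^Ts+O(\delta G/\nu)=(\nu q+w)/\sigma+O(\delta G/\nu). \tag{10}$$

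To bound the mean contribution of $w$, consider any one trial and put

$$Q(s)=-\nabla f(x)^Ts-\tfrac12s^THs-\eta_1\sigma\|s\|^2 .$$

Acceptance is equivalent to $Q(s)\ge0$, except possibly when $|Q(s)|\le\frac12\delta\|s\|^2$. By (4), the radial derivative of $Q(s)/\|s\|^2$ is at most $-c/G$ along each ray of possible steps, for lengths up to $CG$. Integration in polar coordinates shows that the exception has probability at most $C\delta$.

The reflection $u\mapsto u-2(v^Tu)v$ preserves the law of $u$, reverses $w$, and produces a step $\hat s$ with

$$Q(s)-Q(\hat s)=\frac{2\nu qw}{\sigma}\Big(1-2\eta_1+\frac\nu\sigma\Big).$$

This has the sign of $qw$. So $qw\,\mathbf 1_{\{Q(s)\ge0\}}$ has nonnegative mean, and $qw\,\mathbf 1_{\{\text{accepted}\}}$ has mean at least $-C\delta|q|G$. Summing over the trials in (10),

$$\mathbb E_k[q(q'-q)]\ge\nu q^2/\sigma_{\max}-C(\delta/\nu)|q|G.$$

Because $\delta^2/\nu^3\le C\gamma$ is small, Young's inequality gives

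$$\mathbb E_k(q')^2\ge(1+\nu/\sigma_{\max})q^2+cG^2. \tag{11}$$

*The budget.* Let $\xi_0\le\frac12$ be a small constant. Of the $n$ disjoint intervals $(-\nu(\xi_0/2)^i,-\nu(\xi_0/2)^{i+1})$, $0\le i<n$, one contains no eigenvalue of $H$. For that $i$, set $\beta=\xi_0\nu(\xi_0/2)^i$ and $A=H+\beta I$. Every eigenvalue of $A$ is at least $\beta/2$ or at most $-\beta/(2\xi_0)$. Let $D=\nabla f(x)^TA^{-1}\nabla f(x)$. Separating the two parts of the spectrum gives

$$\beta|D|\le2G^2,\qquad \beta^2\|A^{-1}\nabla f(x)\|^2\le2\beta D+6\xi_0G^2. \tag{12}$$

For small $\gamma$ we have $\delta\le\beta$. Then $\nabla f(x+s)=\nabla f(x)+As+e$ with $\|e\|\le2\beta\|s\|$, and

$$D'-D=\big(2\nabla f(x)^Ts+s^TAs\big)+\big(2e^Ts+e^TA^{-1}e\big)+2e^TA^{-1}\nabla f(x).$$

Put $m=\eta_1\sigma_{\min}$. Since $s$ is accepted, the first term is at most $(2\beta-2m)\|s\|^2$. The second is at most $12\beta\|s\|^2$. The third is at most $m\|s\|^2+4\beta^2\|A^{-1}\nabla f(x)\|^2/m$. Each is also at most $CG^2$ in absolute value. With $\varrho=1+8\beta/m$ and $\xi_0$ small, (4), (12) and $\beta\le\xi_0L$ yield

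$$cG^2\le\varrho D-D'\le CG^2,\qquad \varrho\le1+\nu/\sigma_{\max}. \tag{13}$$

*Conclusion.* By (9)–(11), (13) and $\nu|q|\le G$, Lemma 1 applies to the processes $\varrho^{-k}q_k^2$, $\varrho^{-k}D_k$ and $\varrho^{-k/2}G_k$. Since $\beta\ge c\gamma$, we may choose $c_1$ with $\varrho^{1/2}\ge\exp(c_1\gamma)$. The first $k$ as in the statement is at most $\tau$, and at that index the third process is at most $\epsilon'$. The first two are then at most $\zeta=C(\epsilon'/\gamma)^2$ in absolute value. □

We can now bound the curvature for the fully adaptive method.

**Theorem 1.** *Let Assumptions 1–3 hold, let the tolerance be random, and let $\eta_1\le\frac12$. There are $\alpha,\kappa,\epsilon_0>0$, depending only on $n$, $L$, $M$ and the algorithmic constants, such that if $\epsilon\le\epsilon_0$ and $G_0\ge\epsilon^\alpha$, then*

$$\mathbb P\big(\lambda_{\min}(\nabla^2f(x_\epsilon))\le-\epsilon^\alpha\big)\le\kappa\Delta\,\epsilon^\alpha .$$

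*Proof.* Set $\alpha=a/17$, $\gamma=\epsilon^\alpha$ and $T=\lceil\gamma^{-2}\rceil$, and suppose that $\nu(x_K)\ge\gamma$. Let $k<K$ be the last index before $K$ with $G_k\ge\gamma^5$, and let $j=\max(k+1,K-T)$. The points $x_j,\dots,x_K$ are within $CT\gamma^5\le\gamma^2$ of one another, so $\nu(x_j)\ge\gamma/2$. One of three cases occurs.

*Case 1: $j=K-T$.* Here $G_j\ge c\epsilon$, and by (4) at most $C\Delta/\epsilon^2$ indices have this property. For each, Lemma 2 with $\epsilon'=\epsilon\exp(-c_1/\gamma)$ bounds the conditional probability by $\epsilon^3$ when $\epsilon$ is small. This case contributes at most $C\Delta\epsilon$.

*Case 2: $j=k+1$ and $G_j>\sqrt\epsilon$.* For a given $k$, Lemma 2 with $\epsilon'=\epsilon$ bounds the conditional probability by $C\epsilon^a\gamma^{-2a}$.

*Case 3: $j=k+1$ and $G_j\le\sqrt\epsilon$.* Then $x_{k+1}$ lies in $\mathcal S=\{x:\|\nabla f(x)\|\le\sqrt\epsilon,\ \nu(x)\ge\gamma/2\}$. Cover the possible values of $x_{k+1}$ by $C(G_k/\gamma^5)^n$ balls of radius $\gamma^5$. If one of them meets $\mathcal S$, some unit vector $v$ satisfies $v^T\nabla^2f\,v\le-\gamma/4$ throughout it. Within that ball, $\mathcal S$ meets each line parallel to $v$ in length at most $8\sqrt\epsilon/\gamma$. By (8), the conditional probability is at most $C\sqrt\epsilon\,\gamma^{-6}$.

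At most $C\Delta\gamma^{-10}$ indices have $G_k\ge\gamma^5$. The last two cases therefore contribute at most $C\Delta\epsilon^a\gamma^{-16}=C\Delta\epsilon^\alpha$. □

### 4.2 A constant regularization parameter

We now allow either tolerance and any $\eta_1$, and impose the following condition. Its numerical constants are not optimized.

**Assumption 4.** *We have $n\ge2$ and $\sigma_0=\sigma_{\min}=\sigma$, where, with $\xi=10^{-3}n^{-3/2}$,*

$$\sigma\ge\max\Big[\frac{32(1+L)}\xi,\ \frac{L/2+1}{1-\eta_2}\Big].$$

By (3), $\rho_k\ge\eta_2$ and $\sigma_k=\sigma$ for all $k$. Put $h=1/\sigma$ and condition on the numbers $\theta_k\in[h/3,h]$. The iteration becomes

$$x_{k+1}=\Psi_k(x_k,u_k),\qquad \Psi_k(x,u)=x-h\big(\nabla f(x)+\theta_k\|\nabla f(x)\|u\big).$$

It satisfies $\|s_k\|\le2hG_k$ and $G_{k+1}\ge(1-2hL)G_k$.

The next two lemmas concern a run from any point $x_0$ with $\nu=\nu(x_0)>0$. Let $\mathcal B(x_0)$ be the closed ball about $x_0$ of radius $\xi\nu/M$. Let $v$ be a unit eigenvector of $H=\nabla^2f(x_0)$ for the eigenvalue $-\nu$. Call $k\ge0$ a *hit* if $x_0,\dots,x_k\in\mathcal B(x_0)$ and $G_k\le\epsilon$.

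We isolate a smooth part of the error by a splitting in the manner of Nummelin (1978). Write $u_j=t_jv+(1-t_j^2)^{1/2}w_j$, where the unit vector $w_j\perp v$ is independent of $t_j$. On $[-\xi,\xi]$, the density of $t_j$ is at least $\frac14$. It therefore dominates $p\chi$, where

$$p=\xi/4,\qquad \chi(t)=\xi^{-1}\cos^2\big(\pi t/(2\xi)\big)\,\mathbf 1_{\{|t|\le\xi\}}.$$

We may thus *mark* each index independently with probability $p$, draw $t_j$ from $\chi$ at marked indices, and draw it from the residual law elsewhere.

The following proof compares two runs, as Jin et al. (2017) do. Its last step is a continuous form of the chain argument of Erdős (1945) for the Littlewood–Offord problem.

**Lemma 3.** *Let Assumption 4 hold. Condition on the marks, and let $J$ be a nonempty set of marked indices contained in a block of at most $1/(h\nu)$ consecutive integers. For $S>0$, the probability that some hit $k$ satisfies*

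$$(1+h\nu/2)^{\max(0,\,k-1-\max J)}\sum_{j\in J,\ j<k}G_j\ge S \tag{14}$$

*is at most $C\sqrt{|J|}\,\epsilon/(\nu S)$.*

*Proof.* Use coordinates in an orthonormal eigenbasis of $H$ that contains $v$, with eigenvalues $\mu_i$. Divide $(-\nu,-\nu/2)$ into $n$ equal open intervals, and let $-\beta$ be the midpoint of one that contains no eigenvalue. Then $|\mu_i+\beta|\ge\nu/(4n)$, and so $|\mu_i|+\nu\le9n|\mu_i+\beta|$, for all $i$. Define

$$\Phi(d)=\sum_{\mu_i<-\beta}|d^{(i)}|-\sum_{\mu_i>-\beta}|d^{(i)}|,\qquad N(d)=\sum_i(|\mu_i|+\nu)|d^{(i)}|.$$

The function $\Phi$ is $1$-Lipschitz for $\|\cdot\|_1$. Put $\iota=2\sqrt n\,\xi=1/(500n)$.

*Expansion.* Let $x,y\in\mathcal B(x_0)$ and $d=y-x$. Since $\|\nabla f(y)-\nabla f(x)-Hd\|\le\xi\nu\|d\|$ and $\theta_j\le\xi$,

$$\Psi_j(y,u)-\Psi_j(x,u)=(I-hH)d+e,\qquad\|e\|_1\le\iota hN(d). \tag{15}$$

Moreover, $\Phi((I-hH)d)=(1+h\beta)\Phi(d)+h\sum_i|\mu_i+\beta||d^{(i)}|$, and the last term is at least $\|e\|_1$. Hence

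$$\Phi\big(\Psi_j(y,u)-\Psi_j(x,u)\big)\ge(1+h\beta)\Phi(d). \tag{16}$$

If $\Phi(d)\ge0$, then $\|Hd\|\ge\nu\|d\|_1/(4\sqrt n)$, and so

$$\|\nabla f(y)-\nabla f(x)\|\ge\nu\Phi(d)/(8\sqrt n). \tag{17}$$

Now suppose that $\|\nabla f(x)\|\le\epsilon$ and $\Phi(y-x)>16\sqrt n\,\epsilon/\nu$. By (17), $\|\nabla f(y)\|>\epsilon$. Also $\|\Psi_j(x,u)-x\|_1\le2h\sqrt n\,\epsilon$, so (16) gives $\Phi(\Psi_j(y,u)-x)\ge\Phi(y-x)$ for every $u$. By induction,

$$\text{no run from $y$ reaches }\|\nabla f\|\le\epsilon\text{ before leaving }\mathcal B(x_0). \tag{18}$$

*Two runs.* Fix all draws except $(t_j)_{j\in J}$. Consider two runs $(x_j)$ and $(x_j')$ with $t_j'=t_j+z$ for all $j\in J$, all these values lying in $[-\xi,\xi]$. Suppose that they have hits $k$ and $k'$ satisfying (14). By symmetry, take $k\le k'$.

For $j<k$, the difference $d_j=x_j'-x_j$ obeys

$$d_{j+1}=(I-hH)d_j+e_j+b_j,\qquad b_j=-h\theta_jG_j(u_j'-u_j),$$

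with $e_j$ as in (15). For $j\in J$ we have $\|u_j'-u_j-zv\|_1\le\iota|z|$, and otherwise $b_j=0$. Set

$$k_1=\min(k,1+\max J),\qquad B=|z|h\sum_{j\in J,\ j<k}\theta_jG_j.$$

From $-\mu_i\le3\nu-(|\mu_i|+\nu)$ we obtain

$$\|d_{j+1}\|_1+\tfrac12hN(d_j)\le(1+3h\nu)\|d_j\|_1+\|b_j\|_1.$$

The difference vanishes up to index $\min J$, and $k_1-\min J\le1/(h\nu)$. Summing with weights $(1+3h\nu)^{\min J-j-1}$ gives

$$h\sum_{j<k_1}N(d_j)\le2\exp(3)\sum_{j<k_1}\|b_j\|_1\le81B.$$

Now unroll the recursion for $d_j$. The terms $-h\theta_jG_jzv$ all point the same way, and contribute $\pm B'v$ to $d_{k_1}$ with $B'\ge B$. The remaining terms contribute at most $\exp(1)\cdot82\iota B\le B/2$ in $\|\cdot\|_1$. Thus $\Phi(d_{k_1})\ge B/2$.

By (16) and (14), $\Phi(d_k)\ge|z|h^2S/6$. Since the second run has a hit at $k'\ge k$, (18) forces

$$|z|\le z_0:=96\sqrt n\,\epsilon/(h^2\nu S).$$

*Integration.* The event therefore meets each line $\{t+z\mathbf 1:z\in\mathbb R\}$ in a set of values of $z$ of diameter at most $z_0$. On such a line, the density $\prod_{j\in J}\chi(t_j)$ is at most the integral of the absolute value of its derivative in $z$. By Fubini's theorem, the probability is at most

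$$z_0\,\mathbb E\Big|\sum_{j\in J}\frac{\chi'(t_j)}{\chi(t_j)}\Big|\le z_0\sqrt{|J|}\,\frac\pi\xi,$$

because the summands are independent with mean zero and variance $\pi^2/\xi^2$. □

A single marked index already gives a useful bound.

**Lemma 4.** *Under Assumption 4, for every integer $l\ge0$, the probability that there is a hit $k\ge l$ is at most $C(1+h\nu/2)^{-l}\epsilon/(\nu G_0)$.*

*Proof.* Let $m$ be the first marked index. Put $\lambda=1-2hL\le(1+h\nu/2)^{-1}$ and $S=(1+h\nu/2)^l\lambda^{2m+1}G_0$.

If $S\le\epsilon$, the bound $C\epsilon/(\nu S)$ on the conditional probability is trivial, because $\nu\le L$. If $S>\epsilon$, there is no hit with $l\le k\le m$, since such a hit would give $\epsilon\ge\lambda^mG_0\ge S$. A hit $k\ge l$ then satisfies (14) with $J=\{m\}$, and Lemma 3 gives the same bound.

It remains to average over $m$. This variable is geometric with parameter $p$, and $\lambda^2\ge1-p/2$ by Assumption 4. Hence $\mathbb E\lambda^{-2m}\le2$. □

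To obtain the main bound, we charge each approach to a saddle to the decrease in $f$ that precedes it.

**Theorem 2.** *Let Assumptions 1–4 hold, with either tolerance, and let $G_0>0$. There is $\kappa$, depending only on $n$, $L$, $M$ and the algorithmic constants, such that for all $\gamma>0$ and $\epsilon\le\frac12$,*

$$\mathbb P\big(\lambda_{\min}(\nabla^2f(x_\epsilon))\le-\gamma\big)\le\kappa\Big(\frac{\epsilon}{\gamma G_0}+\frac{\Delta\,\epsilon\log^6(1/\epsilon)}{\gamma^{11/2}}\Big).$$

*In particular, if $\gamma=\epsilon^\alpha$ with $\alpha<2/11$ and $G_0\ge\epsilon^{9/11}$, the probability tends to zero with $\epsilon$, uniformly in $f$.*

*Proof.* By summation over $\gamma,2\gamma,4\gamma,\dots$, it suffices to treat the event $\gamma\le\nu(x_K)<2\gamma$ with $\gamma\le L$. Set

$$R=\frac{\xi\gamma}{12hM},\qquad T=\Big\lfloor\frac1{3h\gamma}\Big\rfloor,\qquad\Lambda=\lceil C_2\log(1/\epsilon)\rceil\ge2,$$

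with $C_2$ large. Let $\Sigma_k=\sum_{k\le j<K}G_j$, and call $k\le K$ *final* if $\Sigma_k\le3R$.

For final $k$, the points $x_k,\dots,x_K$ are within $\xi\gamma/(2M)$ of one another. So $\nu(x_k)\in[\gamma/2,3\gamma]$, and $K-k$ is a hit for the run started at $x_k$. We distinguish four cases, and use (4) to count indices.

*Case 1: the index $0$ is final.* By Lemma 4, the probability is at most $C\epsilon/(\gamma G_0)$.

*Case 2: some final $k$ has $G_k\ge R/\Lambda^2$.* At most $C\Delta\Lambda^4/R^2$ indices have such a gradient. Applying Lemma 4 at each gives a total of at most $C\Delta\Lambda^6\epsilon/\gamma^4$.

*Case 3: some final $k$ has $K-k\ge\Lambda T$.* Then $G_k\ge c\epsilon$, which holds for at most $C\Delta/\epsilon^2$ indices. Lemma 4 with $l=\Lambda T$ gives $C\exp(-c\Lambda)/\gamma$ for each. The total is at most $C\Delta\epsilon/\gamma$.

*Case 4: none of the above.* Let $k_0\ge1$ be the first final index. Since $G_{k_0-1}\le2G_{k_0}\le R$, we have $\Sigma_{k_0}>2R$. Let $\mathcal I$ be the set of final $k$ with $\Sigma_k\ge R$. Then $\sum_{k\in \mathcal I}G_k\ge R$ and $|\mathcal I|\le\Lambda T$, so

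$$\sum_{k\in \mathcal I}G_k^2\ge R^2/(\Lambda T). \tag{19}$$

Let $E_l$ be the event that $\nu(x_l)\in[\gamma/2,3\gamma]$ and that the run started at $x_l$ has a hit $k'-l$ with

$$G_j\le R/\Lambda^2\quad(l\le j<k'),\qquad\sum_{l\le j<\min(l+T,k')}G_j\ge R/\Lambda .$$

For every $k\in \mathcal I$, one of the events $E_{k+iT}$, $0\le i<\Lambda$, occurs.

To bound $\mathbb P_l(E_l)$, introduce the marks $m_j\in\{0,1\}$ for the run started at $x_l$, and let $a_j=\min(1,\Lambda^2G_j/R)$. Each $a_j$ is determined before $m_j$ is drawn, so $\exp\big(\sum_{l\le j<k}a_j(p/2-m_j)\big)$ is a supermartingale. Outside an event of probability $\exp(-p\Lambda/4)$, the marked terms of the sum defining $E_l$ therefore total at least $pR/(4\Lambda)$. Lemma 3, with $J$ the set of marked indices in $[l,l+T)$, gives

$$\mathbb P_l(E_l)\le\exp(-p\Lambda/4)+\frac{C\sqrt T\,\Lambda\epsilon}{\gamma R}\le\frac{C\Lambda\epsilon}{\gamma^{5/2}} .$$

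The weight $G_k^2$ is known at time $k+iT$. By (19) and (4), Case 4 has probability at most

$$\frac{\Lambda T}{R^2}\,\mathbb E\sum_{k\ge0}G_k^2\sum_{0\le i<\Lambda}\mathbf 1_{E_{k+iT}}\le\frac{C\Delta\Lambda^3\epsilon}{\gamma^{11/2}} .$$

Adding the four bounds and using $\gamma\le L$ proves the theorem. □

## 5 Sharpness and Examples

The worst case resembles a Galton board, in which a valley repeatedly centers the iterates and releases them toward a saddle. Du et al. (2017) also use a chain of saddles, to slow gradient descent down. Ours is planar and gives the algorithm many chances to stop. We position the saddles at random, which lets the intermediate value theorem replace a local limit theorem.

**Theorem 3.** *Fix $L,M,\Delta>0$ and $\alpha>2/11$, and let Assumption 4 hold, with either tolerance. For every small $\epsilon$ there are $f$ and $x_0$ satisfying Assumptions 1–3, with $G_0$ bounded away from zero independently of $\epsilon$, such that*

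$$\mathbb P\big(\lambda_{\min}(\nabla^2f(x_\epsilon))\le-\epsilon^\alpha\big)\to1\qquad\text{as }\epsilon\to0.$$

*Proof.* We may assume $\alpha<1/5$. Fix $A\ge2$ with $1+4/A<11\alpha/2$. Constants may now depend on $A$, $\alpha$ and $\Delta$ as well. Put

$$\tau=h\epsilon^\alpha,\qquad\ell=\log(1/\tau),\qquad\delta=\ell\sqrt\tau .$$

*Step 1: the function.* Choose smooth functions of one variable as follows.

- $\psi$ is even and $4$-periodic, with $0\le\psi\le1$ and $\psi(y)=y^2/2$ for $|y|\le1$.
- $\varphi$ is even, $4$-periodic and nonincreasing on $[0,2]$. It equals $1$ on $[0,\frac12]$ and $0$ on $[1,2]$.
- For $l\ge1$, $b_l$ takes values in $[0,1]$, vanishes outside $[1,l+7]$ and equals $1$ on $[4,l+4]$. It has $|b_l'|\le\frac12$, and its derivatives are bounded independently of $l$.
- $a\ge0$ vanishes outside $[4,5]$. For some $z_*\in(4,5)$ and $\varrho\in(0,\frac12)$, it has $a'<1$ to the left of $z_*$ and $a'(z)=1+A(z-z_*)$ for $|z-z_*|\le\varrho$.

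In the $(z,y)$-plane, define a *funnel* and a *peg* as the functions

$$b_\ell(z)\psi(y)\quad(0\le z\le\ell+8),\qquad\qquad a(z)\varphi(y)-b_1(z)\psi(y)\quad(0\le z\le9).$$

Cell $i$ is a funnel translated in $y$ by $\phi_i$, followed by a peg translated in $y$ by $\phi_i+\phi_i'$. The translations are independent, with $\phi_i$ uniform on $[0,4]$ and $\phi_i'$ uniform on $[-2\delta,2\delta]$.

Let $\kappa>0$ be a small constant and $\lambda=\epsilon^\alpha/\kappa$. Let $F(z,y)$ be $-z$ plus $N=\lfloor\lambda^{-3}/(\ell+17)\rfloor$ cells placed end to end from $z=0$. Fix a smooth convex $q$ with $q=0$ on $(-\infty,0]$ and $q'=1$ on $[1,\infty)$, and set

$$f(x)=\kappa\Big[\lambda^3F\big(x^{(1)}/\lambda,\,x^{(2)}/\lambda\big)+q(-x^{(1)})+q(x^{(1)}-\lambda^{-2})\Big],\qquad x_0=(-1,0,\dots,0).$$

For small $\epsilon$, the second and third derivatives of the bracket are bounded independently of $\kappa$, and its value at $x_0$ exceeds its infimum by at most $5$. So Assumptions 1–3 hold for small $\kappa$, and $G_0\ge\kappa$.

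In the cells, the iteration for $(z,y)$ is the noisy gradient iteration on $F$ with step size $\tau$. Let $\hat\epsilon=\epsilon/(3\kappa\lambda^2)$. By (5), the run stops if $\|\nabla F\|\le\hat\epsilon$, and only if $\|\nabla F\|\le3\hat\epsilon<\frac12$.

We have $\partial_zF\le-\frac12$ except where, in the coordinates of a peg, $z\in[4,5]$ and $|y|\le1$ modulo $4$. In that region $|\partial_yF|\ge|y|$. A stop therefore requires $|y|<\frac12$, where $\partial_y^2F=-1$. Thus *every stop in a cell has $\nu(x_\epsilon)\ge\kappa\lambda=\epsilon^\alpha$*. No stop occurs before the first cell.

The run first enters each funnel or peg within $O(\tau)$ of its left edge. For the first funnel, this follows from $2hL\le1$. Up to that moment, the run is independent of the translation introduced by that block. We now bound from below the conditional probability of stopping in a cell just entered, using local coordinates and $\theta_k\le\frac18$.

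*Step 2: the funnel.* With probability $\frac14$, the entry point has $|y_0|\le\frac12$ modulo $4$. While $|y|\le1$, we have $\|\nabla F\|\le2$, and each step raises $z$ by an amount in $[\tau/4,2\tau]$. The crossing then takes at most $C\ell/\tau$ steps, of which at least $\ell/(2\tau)-1$ have $b_\ell=1$.

Write $y_k=y_0\prod_{j<k}(1-\tau b_\ell(z_j))+w_k$. Then $w_0=0$, and $\mathbb E_kw_{k+1}^2\le w_k^2+\tau^2$ until the run leaves the funnel or the strip $|y|\le1$. By the maximal inequality, $|w_k|$ reaches $\delta/2$ during this time with probability at most $C\tau\ell/\delta^2=C/\ell$. At the end of the crossing, the product is at most $2\sqrt\tau$.

With probability at least $\frac15$, the run therefore leaves the funnel with $|y|\le\delta$. Its entry height relative to the peg is then uniform on an interval of length $4\delta$ that contains $[-\delta,\delta]$.

*Step 3: approach to the saddle.* Run the iteration through the peg for all entry heights $y_0\in[-\delta,\delta]$ at once, with the same draws.

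The gradient flow from $(0,0)$ converges along the axis to $(z_*,0)$. Choose a constant time $t_0$ at which it is within $\varrho/8$ of that point, and let $k_1=\lfloor t_0/\tau\rfloor$. Each step is a $(1+C\tau)$-Lipschitz map, so the first $k_1$ iterates are $C$-Lipschitz in $y_0$.

Without errors, the runs from $y_0=\pm\delta$ stay within $O(\delta)$ of the flow. They satisfy $y_{k+1}=(1+\tau b_1(z_k))y_k$, so $\pm y_{k_1}\ge\delta$. The errors are martingale differences of size $O(\tau)$. By the inequalities of Gronwall and Doob, the largest deviation they cause up to step $k_1$ has mean square $O(\tau)$.

Hence, with probability $1-O(\ell^{-2})$, the two extreme runs have $\pm y_{k_1}\ge\delta/2$, and all runs stay in the peg and arrive within $\varrho/4$ of the saddle.

*Step 4: near the saddle.* Put $r=z-z_*$. On the box $|r|,|y|\le\varrho$, the function $F$ equals $\frac12(Ar^2-y^2)$ up to a constant. There the iteration is

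$$r'=(1-\tau A)r-\tau\theta\Gamma u^{(1)},\qquad y'=(1+\tau)y-\tau\theta\Gamma u^{(2)},\qquad\Gamma=(A^2r^2+y^2)^{1/2}. \tag{20}$$

Reset the index to zero and apply (20), ignoring the box for now, for $m=\lceil2\log(1/\epsilon)/(\tau A)\rceil$ steps. Each step is $(1+2\tau)$-Lipschitz for $\|\cdot\|_1$. So $y_m$ is a $C\epsilon^{-4/A}$-Lipschitz function of the entry height.

The mean of $r^2+y^2$ grows by a factor of at most $(1+\tau)^2(1+\tau^2A^2)$ per step. The martingale $(1+\tau)^{-k}y_k$ thus accumulates variance $O(\tau^2m)=O(\delta^2/\ell)$. Together with Step 3, this shows that with probability at least $\frac12$ the two extreme runs end with $y_m$ of opposite signs.

In that case $y_m$ vanishes for some entry height. Consequently, $|y_m|\le\zeta:=\hat\epsilon/(3A)$ on an interval of entry heights of length at least $c\hat\epsilon\,\epsilon^{4/A}$.

Consider such a height. From (20) and $\Gamma\le A|r|+|y|$,

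$$|r'|-|y'|\le(1-\tau A/2)|r|-|y|.$$

It follows that $|r_m|-|y_m|\le(1-\tau A/2)^m\le\epsilon\le\zeta$, whence $\Gamma_m\le(2A+1)\zeta\le\hat\epsilon$. It also follows that $|r_k|-|y_k|$ is nonincreasing, so $|y_k|\le|r_k|+\zeta$ for all $k\le m$. Substituting this in (20) gives $|r_{k+1}|\le\max(|r_k|,\zeta)$.

The sequence therefore never leaves the box. It coincides with the true run, which stops by step $m$.

*Step 5: conclusion.* Each cell that is entered stops the run with conditional probability at least $p_\epsilon=c\hat\epsilon\,\epsilon^{4/A}/\delta$, and

$$Np_\epsilon\ge c\,\ell^{-2}\epsilon^{1+4/A-11\alpha/2}\to\infty .$$

Averaged over the translations, the probability of passing all cells is at most $\exp(-Np_\epsilon)$. Some deterministic choice of translations does at least as well. □

Two short examples delimit these results. The first shows that Theorem 1 needs the random tolerance, and that Theorem 2 needs a restriction on $\sigma$.

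**Example 1.** Use the fixed tolerance with any $\sigma_0$, so that $\theta_0=1/(1+\sigma_0)$. Let $\|x_0\|=1$ and $f(x)=\phi(\|x\|)$, where $\phi$ is smooth, constant near zero and near infinity, and satisfies

$$\phi'(1)=\sigma_0,\qquad\phi'(\theta_0)=0,\qquad\phi''(\theta_0)=-1,\qquad\phi(1)-\phi(\theta_0)\ge4\sigma_0 .$$

Then $x_0+s_0=-\theta_0u_0$ and $\rho_0\ge1$. For every $\epsilon<\sigma_0$ and every draw, the algorithm returns a critical point with $\nu=1$.

The second shows why it matters that the error is proportional to the gradient.

**Example 2.** Run gradient descent with step size $h\le1$ and arbitrary errors of norm at most $\epsilon/10$, starting from $x_0=(1,0)$. Let $k=\lceil h^{-1}\log(10/\epsilon)\rceil$ and $\gamma=1/(hk)$. Let $f(z,y)$ be $\frac12(z^2-\gamma y^2)$ times a fixed smooth cutoff equal to $1$ on the disk of radius $2$.

For small $\epsilon$, the first $k$ iterates stay in that disk, and

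$$|z_k|\le(1-h)^k+\frac\epsilon{10}\le\frac\epsilon5,\qquad\gamma|y_k|\le\big((1+h\gamma)^k-1\big)\frac\epsilon{10}\le\frac\epsilon5 .$$

The first $\epsilon$-critical iterate thus has $\nu=\gamma$, which is of order $1/\log(1/\epsilon)$. No bound of the form $\epsilon^\alpha$ holds.

## Bibliography

S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26(3), 2016.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163(1):359–368, 2017.

T. Bonniot de Ruisselet and D. Orban. Adaptive regularization with inexact gradients. Cahier du GERAD G-2019-00, 2019.

H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann. Escaping saddles with stochastic gradients. In *ICML*, 2018. arXiv:1803.05999.

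D. Davis, M. Díaz, and D. Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. *SIAM Journal on Optimization*, 32(3), 2022. arXiv:2106.09815.

S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *COLT*, 2015.

O. Gurel-Gurevich, Y. Peres, and O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 19, 2014.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017. arXiv:1703.00887.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

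E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712, 1990.

C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. In *NeurIPS*, 2021. arXiv:2111.14069.
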